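# A short proof that sparseness inequalities induce facets for sparse triple systems

Claude

*Autonomous unpublished manuscript*

**Abstract**

Moura proved that, for $m\ge 4$ and $2\le l\le m$, the $l$-sparseness inequalities induce facets of the polytope of $m$-sparse partial Steiner triple systems. Her proof combines Erdős configurations, a lemma of Lefmann, Phelps and Rödl, and a facet criterion for independence systems. We give a short proof that needs none of these and treats all values of $l$ together. It compares the system of triples $\{i,i+1,i+3\}$ with systems obtained by replacing or adding one triple. The same comparison, with Kirkman's theorem for the converse direction, recovers her classification of the subpacking facets for partial Steiner triple systems.

## 1. Introduction

This article concerns a class of facets of a polytope arising in design theory. We first recall the designs and the inequalities, and then compare the known proof with ours.

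Let $V$ be a set of $v$ points. For $T\subseteq V$, write $\binom T3$ for the set of triples (3-subsets) of $T$. A *partial Steiner triple system* (PSTS) on $V$ is a family of triples of $V$, any two of which share at most one point. A pair of points is *covered* if it lies in a triple of the system, and a PSTS covering every pair is a *Steiner triple system*. A set of triples *spans* the points in its union. For $m\ge4$, a PSTS is *$m$-sparse* if, for every $j$ with $4\le j\le m$, no $j$ of its triples span exactly $j+2$ points. Erdős conjectured that, for each $m$, there are $m$-sparse Steiner triple systems of all sufficiently large orders $v\equiv1,3\pmod 6$. This was proved by Kwan, Sah, Sawhney and Simkin [7].

Moura [10, 11] approached the maximum size of an $m$-sparse PSTS through the polytope $P_{m,v}$, the convex hull of the incidence vectors of all $m$-sparse PSTSs on $V$. For $2\le l\le m$ and $T\subseteq V$ with $|T|=l+2$, she introduced the *$l$-sparseness inequality*

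$$\sum_{B\in\binom T3}x_B\le l-1. \tag{1}$$

Her main theorem [11, Theorem 3] says that (1) always induces a facet of $P_{m,v}$.

The proof in [10, 11] is the only earlier one we know. It begins by constructing an *Erdős configuration*, that is, a minimal forbidden family of $l$ triples on $l+2$ points, for every $l\ge4$. The construction depends on the parity of $l$, as does the later one in [4]. These configurations and a lemma of Lefmann, Phelps and Rödl [9] are used to show that $\binom T3$ is closed in the associated independence system. Its critical graph is then shown to be connected, and a criterion of Laurent [8], extending one of Chvátal [3], is applied. The cases $l=2,3$ are derived separately from a theorem on subpacking inequalities.

Our proof constructs no forbidden configuration and quotes no earlier theorem. It rests on the observation that a PSTS whose triples have distinct largest points is automatically sparse, and that such systems already suffice to determine the facet.

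Several of the ingredients are familiar. The translates of $\{0,1,3\}$ give the classical cyclic configurations, including the Fano plane (see [5]). Covering a pair by a triple with a new point is the usual step in free constructions of triple systems; for systems that are $m$-sparse for every $m$, see [1, 2]. Comparing solutions that differ in one element is the idea behind [3, 8]. Permuting the points, exchanging a triple along two uncovered pairs, and attaching an outside triple at an uncovered pair all occur in Moura's treatment of ordinary packings [11, Proposition 4 and Theorem 2]. Our contribution is to apply these moves to a system on which they visibly preserve sparseness.

In Section 2, we recall the definition of a facet. Section 3 contains the entire proof of the main theorem. In Section 4, we apply the same argument to subpacking inequalities. Section 5 has concluding comments.

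## 2. Polytopes and their facets

Let $P\subseteq\mathbb R^N$ be a polytope of dimension $N$, and let $a\neq0$. The inequality $a^{\mathsf T}x\le a_0$ is *valid* if it holds throughout $P$. It then induces the *face* $F=\{x\in P: a^{\mathsf T}x=a_0\}$, which is a *facet* if $\dim F=N-1$.

If $F$ is nonempty, the vectors $c$ for which $c^{\mathsf T}x$ is constant on $F$ form a linear space of dimension $N-\dim F$ containing $a$. The definition can therefore be restated as follows.

> $(*)$ A nonempty face $F$ is a facet if and only if every $c$ with $c^{\mathsf T}x$ constant on $F$ is a multiple of $a$.

Our polytopes have one coordinate for each triple of $V$, so $N=\binom v3$. They have dimension $N$, since the empty system and the one-triple systems supply the origin and all unit vectors. We call a system *tight* if its incidence vector lies in the face under consideration.

## 3. Sparseness facets for $m$-sparse PSTSs

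One lemma is needed.

**Lemma 1** (Distinct largest points). *Let $V$ be linearly ordered. A PSTS on $V$ whose triples have distinct largest points is $m$-sparse for every $m\ge4$.*

**Proof.** List any $j\ge2$ of its triples in increasing order of their largest points. The first two span at least five points, and each later one contributes a new point, namely its largest. Hence they span at least $j+3$ points. $\square$

**Theorem 1** (Sparseness facets; Moura [11, Theorem 3]). *Let $m\ge4$ and $2\le l\le m$, and let $T\subseteq V$ have $l+2$ points. Then (1) induces a facet of $P_{m,v}$.*

**Proof.** *Step 1: validity.* We claim that any $j$ triples of an $m$-sparse PSTS span at least $j+3$ points, for $2\le j\le m$. Two triples span at least $3+2$ points, and three span at least $3+2+1$. For $j\ge4$, induction gives at least $j+2$ points, and sparseness excludes equality. Thus $T$ cannot contain $l$ triples of the system, and (1) is valid.

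*Step 2: three tight systems.* Put $n=l+2$. Number the points $1,\dots,v$ in any way such that $T=\{1,\dots,n\}$, and let

$$\mathcal F=\bigl\{\{i,i+1,i+3\}:1\le i\le n-3\bigr\}.$$

The three pairs in $\{i,i+1,i+3\}$ have the distinct differences $1,2,3$, so a covered pair determines $i$. Hence $\mathcal F$ is a PSTS. Its covered pairs of difference $1$ are the pairs $\{i,i+1\}$ with $i\le n-3$, so $\{n-2,n-1\}$ and $\{n-1,n\}$ are uncovered.

Let $A=\{n-3,n-2,n\}$ be the last triple of $\mathcal F$, let $A'=\{n-2,n-1,n\}$, and let $R$ be any triple with $R\cap T\subseteq\{n-1,n\}$, if there is one. The only covered pair of $A'$ lies in $A$, and $R$ has no covered pair. Therefore

$$\mathcal F,\qquad(\mathcal F\setminus\{A\})\cup\{A'\},\qquad\mathcal F\cup\{R\} \tag{2}$$

are PSTSs. In each, the triples inside $T$ have the distinct largest points $4,\dots,n$, while the largest point of $R$ exceeds $n$. By Lemma 1, all three are $m$-sparse. Each has $n-3=l-1$ triples inside $T$, so all three are tight.

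*Step 3: comparison.* Suppose that $c^{\mathsf T}x$ is constant on the face induced by (1). Comparing the systems in (2) gives

$$c_A=c_{A'}\qquad\text{and}\qquad c_R=0,$$

whichever numbering was chosen.

A triple not contained in $T$ has at most two points in $T$, so it can serve as $R$ in some numbering. Thus $c$ vanishes outside $\binom T3$. Any two triples of $T$ sharing two points are $A$ and $A'$ in some numbering, so they have equal coefficients. Since one can pass between any two triples of $T$ by changing one point at a time, $c$ is constant on $\binom T3$. Hence $c$ is a multiple of the coefficient vector of (1), and $(*)$ completes the proof. $\square$

Table 1 displays the smallest cases.

**Table 1.** The systems used in Theorem 1, for $l\le5$

| $l$ | $\mathcal F$ | $A\to A'$ | $R\cap T$ lies in |
|---|---|---|---|
| 2 | 124 | $124\to234$ | $\{3,4\}$ |
| 3 | 124, 235 | $235\to345$ | $\{4,5\}$ |
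| 4 | 124, 235, 346 | $346\to456$ | $\{5,6\}$ |
| 5 | 124, 235, 346, 457 | $457\to567$ | $\{6,7\}$ |

## 4. Subpacking inequalities for PSTSs

Let $Q_v$ be the convex hull of the incidence vectors of all PSTSs on $V$, and let $D(s)$ be the maximum number of triples in a PSTS on $s$ points. For $S\subseteq V$ with $|S|=s$, the *subpacking inequality*

$$\sum_{B\in\binom S3}x_B\le D(s) \tag{3}$$

is valid for $Q_v$ and induces a nonempty face.

Moura determined when this face is a facet, using the known packing numbers and the known structure of the uncovered pairs in maximum packings. We keep her exchange, but obtain the uncovered pairs by counting modulo $3$. The only result we quote, and only for the converse, is Kirkman's theorem [6]: a Steiner triple system on $s$ points exists whenever $s\equiv1,3\pmod6$.

**Theorem 2** (Subpacking facets; Moura [11, Theorem 2]). *Let $S\subseteq V$ have $s\ge4$ points. Then (3) induces a facet of $Q_v$ if and only if $s\equiv4,5\pmod6$.*

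**Proof.** In a PSTS on $S$, each point lies in at most $d=\lfloor(s-1)/2\rfloor$ triples. Such a system therefore has at most $sd/3$ triples, with equality exactly when every point lies in $d$ triples.

*Case 1: $s\equiv4,5\pmod6$.* Let $\mathcal F$ be a PSTS on $S$ with $D(s)$ triples. Neither $s$ nor $d$ is divisible by $3$, so some point $q\in S$ lies in at most $d-1$ triples. It then lies in at least $s-1-2(d-1)\ge2$ uncovered pairs of $S$, say $\{p,q\}$ and $\{q,r\}$. The triple $A'=\{p,q,r\}$ cannot be added to $\mathcal F$, so $\{p,r\}$ lies in some $A\in\mathcal F$.

With these choices, and with $R$ any triple satisfying $R\cap S\subseteq\{q,r\}$, the systems (2) are tight PSTSs. So are their images under all permutations of $S$. Since $|A\cap A'|=2$, Step 3 of the preceding proof applies with $S$ in place of $T$, and (3) induces a facet.

*Case 2: $s\equiv0,1,2,3\pmod6$.* There is a PSTS on $S$ with every point in $d$ triples. For odd $s$, take a Steiner triple system. For even $s$, take one on $s+1$ points and delete a point together with its triples. Thus $D(s)=sd/3$.

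Fix $q\in S$. Every tight system now satisfies

$$\sum_{B\in\binom S3,\ q\in B}x_B=d.$$

As $s\ge4$, some triples of $S$ contain $q$ and others do not. This left-hand side is therefore not a multiple of the left-hand side of (3). By $(*)$, the face is not a facet. $\square$

## 5. Conclusion and open problems

The sparseness facets are determined by one explicit system, two modifications of it, and their relabellings. These systems do not depend on $m$, and proving the theorem requires no knowledge of the minimal forbidden configurations, not even their existence.

Two problems raised in [11] are not addressed here:

1. Find further classes of facets of these polytopes, and use them to bound packing numbers.
2. Extend the specialized separation algorithm of [11], which handles $2\le l\le5$, to any fixed $l$.
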